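\documentclass[12pt,fleqn]{article}
\usepackage{amsmath}
\newtheorem{law}{Law}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\title{Price lists and waste among classes of service with power costs:
how expensive can perfect competition be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\parindent0.0cm
\maketitle

\begin{abstract}
Customers request services on a one-dimensional range of qualities and
accept any quality at least as high as the one they request.
A class that gives $m$ services of quality $b$ costs $c\,(bm)^{s}$, with
$0<s<1$, and charges a single price.
Lehmann described the classes that perfect competition produces in such a
market when demand is a quality factor times a price factor.
We assume only that demand does not increase with price.
A finite list of qualities and prices then obeys exactly one law, an
inequality between neighboring classes: every list that satisfies it
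occurs in some market.
This law determines how much competition may waste, i.e., the worst ratio
between the cost of the competitive classes and the least cost of serving
the same customers.
The worst ratio is exactly $\sqrt{2}$ for $s=1/2$, and it is
$1/\bigl(s\,(\ln(1/s)+1+o(1))\bigr)$ when $s$ tends to zero.
For every $s$ it is given by a one-dimensional recursion and is strictly
smaller than the bound $1/s$ that general cost-sharing arguments provide.
The lower bounds hold for demands of product form, with a unique
competitive outcome, for every continuous price factor and all
sufficiently small $c$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background}
Imagine a courier with twenty-five customers.
Nine of them are content with slow delivery, of quality $1$, and sixteen
need fast delivery, of quality $4$.
Carrying $m$ parcels at quality $b$ costs $\sqrt{bm}$.
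If all parcels travel fast, the cost is $10$ and everybody pays $2/5$.
This arrangement will not last: a competitor can carry the nine slow
parcels at a cost of $3$ and charge $1/3$ for each.
The sixteen others are left with a bill of $8$.
The same parcels are delivered as before, but they now cost $11$.

Lehmann~\cite{Lehmann} proposed a model of such markets, with a continuum
of qualities, in order to understand whether the Internet would split into
classes of service.
In this model competition selects, for the lowest class, the quality that
can be sold at the lowest price.
It then does the same among the customers who need more, and so on.
Demand is assumed to be {\em decoupled}: it is a function $f$ of quality
times a function $h$ of price.
The boundaries of the classes then depend neither on $h$ nor on the price
of equipment.
When $f$ is a power function and several classes appear, their qualities
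form a geometric progression and, as equipment becomes cheap, the ratios
of neighboring prices approach a common explicit limit.

How much of this order is left when demand is arbitrary?
Is there a price list that competition can never produce?
In the example above a tenth was added to the necessary cost. Can it be a
half? Can it be any amount?
Will cheaper equipment make the loss go away?

These questions matter for a network in which each class runs on its own
equipment.
A single class wastes quality on customers who do not need it, many classes
waste economies of scale, and an entrant who looks for the lowest price has
no reason to strike the right balance.

\subsection{Main results}
We keep the cost structure of~\cite{Lehmann}: quality is one-dimensional,
$m$ services of quality $b$ cost $c\,(bm)^{s}$ with $0<s<1$, and the costs
of different classes add up.
Demand may be any density that does not increase with price.

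The first result marks the limit of any general theory of the price
structure.
Qualities $1<q_{1}<\ldots<q_{n}$ and positive prices $p_{1},\ldots,p_{n}$
are the competitive classes of some market if and only if
\[
\left(\frac{q_{i-1}}{q_{i}}\right)^{\frac{s}{1-s}}+
\left(\frac{p_{i-1}}{p_{i}}\right)^{\frac{1}{1-s}}\leq 1
\quad\mbox{for } 2\leq i\leq n .
\]
The market can always be chosen to be decoupled.

The second and main result tells how far the competitive outcome can be
improved upon.
Divide the cost of the competitive classes by the least cost at which the
same customers can be served, and let $\rho(s)$ be the supremum of this
ratio over all markets.
\begin{itemize}
\item (Square-root costs) $\rho(1/2)=\sqrt{2}$.
Four classes are enough to exceed $1.39$.
\item (Strong economies of scale) When $s$ tends to zero,
\[
\rho(s)=\frac{1}{s\,\bigl(\ln(1/s)+1+o(1)\bigr)} .
\]
In particular, no bound holds for all $s$ at once.
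\item (Every exponent) $\rho(s)$ is given exactly by a one-dimensional
recursion that converges exponentially fast.
It is at most $2^{1-s}$ for $s\geq 1/2$ and at most $(1-s)^{1-s}/s$ for
$s\leq 1/2$.
\end{itemize}
The lower bounds do not rely on an unlucky choice among several
equilibria, and technological progress does not remove them.
For each $s$ and each $\varepsilon>0$ we construct one function $f$ such
that, for every continuous $h$ and all small enough $c$, the outcome is
unique and its ratio exceeds $\rho(s)-\varepsilon$.

\section{Previous work}
\label{sec:previous}
The model and the rule that selects the classes are those
of~\cite{Lehmann}, which does not compare the competitive classes with the
cheapest ones.
Configurations that no entrant can undercut are studied in the theory of
contestable markets~\cite{BPW}, and in~\cite{DH} for differentiated
products.
That equal sharing leads to groups that are too small was observed by
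Farrell and Scotchmer~\cite{FS}.
Finding the cheapest classes is an assortment problem with concave costs,
of the kind treated by Pentico~\cite{Pentico}.

The number $\rho(s)$ is a price of anarchy in the sense of~\cite{KP}.
Three lines of work are close to ours.
\begin{itemize}
\item Competition acts like the greedy algorithm for set cover.
Chv\'atal's analysis of that algorithm~\cite{Chvatal} has counterparts for
the best Nash equilibrium~\cite{ADKTWR} and for the strong
equilibria~\cite{EFM,BSTV} of cost-sharing games.
Here it reads as follows.
In a group of size $M$ that is content with quality $b$, a customer who
has a mass $x$ of the group above him pays at most $c\,b^{s}x^{s-1}$.
Integrating over $x$ gives $\rho(s)\leq 1/s$.
This is the best bound we know how to extract from the literature.
We show that it is tight for no $s$, and that it has the wrong order of
growth for small $s$.
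\item Georgoulaki and Kollias~\cite{GK} study costs $x^{s}$ shared equally
on resources arranged along a line.
Their resources are identical and their equilibria resist only individual
deviations, whereas an entrant moves a whole group.
\item Our inequality between neighboring classes has the form of Radzik's
inequality for Newton's method~\cite{Radzik}; see
also~\cite[Lemma~3.1]{DKNV}.
For decoupled demand there is a reason: if $b^{s/(1-s)}$ is a convex
function of the demand for qualities up to $b$, then the class boundaries,
read downwards, are Newton iterates for that function.
What we add on this point is the validity of the inequality without
decoupling and the construction of a market for each of its solutions.
\end{itemize}
Obtaining a worst-case ratio by optimizing over the inequalities that a
greedy process must satisfy is the factor-revealing method of~\cite{JMMSV}.
Our program is not linear, and most of the work lies in solving it.
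No result of these papers is needed in the proofs.

\section{Model and assumptions}
\label{sec:model}
A quality is a real number $q\geq 1$.
A class of quality $b$ may serve any customer who requests at most $b$, and
it costs $c\,(bm)^{s}$ if it serves a mass $m$ of customers.
The constant $c>0$ measures the price of equipment.
The exponent $s\in(0,1)$ measures the economies of scale, and we write
\[
\kappa=\frac{s}{1-s}.
\]
Demand is a density $d(q,p)\geq 0$, defined for prices $p>0$.
It is integrable in $q$ on bounded intervals and non-increasing in $p$.
We put
\[
D(a,b,p)=\int_{a}^{b} d(q,p)\,dq .
\]
A {\em price factor} is a continuous non-increasing function
$h:[0,\infty)\rightarrow[0,1]$ with $h(0)=1$.
Demand is {\em decoupled} if $d(q,p)=f(q)\,h(p)$ for a price factor $h$.
Our examples are decoupled, but our upper bounds do not assume it.

Suppose that requests up to quality $a$ are taken care of by cheaper
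classes.
An offer of quality $b>a$ at price $p>0$ is {\em viable above $a$} if it
attracts a mass $m=D(a,b,p)>0$ and $pm\geq c\,(bm)^{s}$.
Equivalently,
\begin{equation}
\label{eq:viable}
D(a,b,p)\geq b^{\kappa}\,(c/p)^{\frac{1}{1-s}} .
\end{equation}
The selection rule of~\cite{Lehmann} can now be put as follows.
\begin{definition}
\label{def:menu}
A list $(q_{i},p_{i})_{1\leq i\leq n}$, with $1=q_{0}<q_{1}<\ldots<q_{n}$
and positive prices, is a competitive menu if, for every $i$,
\begin{itemize}
\item the offer $(q_{i},p_{i})$ breaks even above $q_{i-1}$, i.e., it
satisfies~(\ref{eq:viable}) with equality for $a=q_{i-1}$, and
\item no offer with a price lower than $p_{i}$ is viable above $q_{i-1}$.
\end{itemize}
The menu is complete if no offer is viable above $q_{n}$.
\end{definition}
Markets with infinitely many classes are treated through their initial
segments.
The limiting case of~\cite{Lehmann} in which one class has infinite
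quality, zero price and infinite cost is left out, since it has no cost
ratio to speak of.

The customers served by a menu have density $d(q,p_{i})$ on
$(q_{i-1},q_{i}]$.
The volume of class $i$ is $m_{i}=D(q_{i-1},q_{i},p_{i})$, and the cost of
the menu equals its revenue $\sum p_{i}m_{i}$.
A {\em group} is a non-negative density that is nowhere larger than the
density of served customers, and its size is its integral.
A {\em plan} splits the served customers into finitely or countably many
groups, and gives each group a quality that satisfies all its members.
A group of size $M$ and quality $b$ costs $c\,(bM)^{s}$.
\begin{definition}
The waste of a competitive menu is its cost divided by the infimum of the
costs of all plans.
The supremum of the waste over all $c$, all demands and all competitive
menus with at most $n$ classes is $\rho_{n}(s)$, and
$\rho(s)=\sup_{n}\rho_{n}(s)$.
\end{definition}
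Each Claim and Law below is stated at the end of the argument that proves
it.

\section{The price structure}
\label{sec:prices}
\subsection{Neighboring classes}
Take a competitive menu and put $g_{i}=q_{i}^{\kappa}$.
Since every class breaks even,
\begin{equation}
\label{eq:even}
p_{i}=c\,(g_{i}/m_{i})^{1-s},\qquad p_{i}m_{i}=c\,g_{i}^{1-s}m_{i}^{s}.
\end{equation}
Fix a class $i$ and a quality $b\in(q_{i-1},q_{i}]$, and let
$m=D(q_{i-1},b,p_{i})$.
For $p<p_{i}$ the offer $(b,p)$ is not viable above $q_{i-1}$, so that
\[
m\leq D(q_{i-1},b,p)<b^{\kappa}(c/p)^{\frac{1}{1-s}}.
\]
Letting $p$ increase to $p_{i}$ gives
\begin{equation}
\label{eq:part}
m\leq b^{\kappa}\,m_{i}/g_{i}.
\end{equation}
Suppose now that $i\geq 2$.
The offer $(q_{i},p_{i})$ is viable above $q_{i-1}$, hence also above
$q_{i-2}$, and therefore $p_{i-1}\leq p_{i}$.
For $p<p_{i-1}$ the offer $(b,p)$ is not viable above $q_{i-2}$, so that
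\[
m_{i-1}+m\leq D(q_{i-2},b,p)<b^{\kappa}(c/p)^{\frac{1}{1-s}}.
\]
Letting $p$ increase to $p_{i-1}$ gives
\begin{equation}
\label{eq:merge}
m_{i-1}+m\leq b^{\kappa}\,m_{i-1}/g_{i-1}.
\end{equation}
The case $b=q_{i}$ of this inequality deserves a name.
\begin{definition}
A list of pairs of positive numbers $(g_{i},m_{i})_{1\leq i\leq n}$ is
admissible if
\begin{equation}
\label{eq:adm}
\frac{g_{i}}{g_{i-1}}\geq 1+\frac{m_{i}}{m_{i-1}}
\quad\mbox{for } 2\leq i\leq n .
\end{equation}
It is strictly admissible if all these inequalities are strict.
\end{definition}
Admissibility does not involve $s$.
If prices are attached to a list by~(\ref{eq:even}), then
multiplying~(\ref{eq:adm}) by $g_{i-1}/g_{i}$ turns it into
\begin{equation}
\label{eq:law}
\frac{g_{i-1}}{g_{i}}+\left(\frac{p_{i-1}}{p_{i}}\right)^{\frac{1}{1-s}}
\leq 1 .
\end{equation}
\begin{claim}
\label{claim:necessary}
For every demand and every competitive menu, the list
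$(q_{i}^{\kappa},m_{i})$ is admissible. In particular the prices are
strictly increasing.
\end{claim}

\subsection{A market for every admissible list}
Only one threat was used to obtain~(\ref{eq:adm}), that of an entrant who
merges two neighboring classes.
We now show that demand can be arranged so that no other entrant matters.

Take an admissible list with $g_{1}>1$.
Put $g_{0}=1$, $q_{i}=g_{i}^{1/\kappa}$ and
$r_{i}=m_{i}/(g_{i}-g_{i-1})$, and define
\begin{equation}
\label{eq:f}
f(q)=\left\{\begin{array}{ll}
r_{i}\,\kappa\,q^{\kappa-1} & \mbox{if } q_{i-1}<q\leq q_{i},\\
0 & \mbox{if } q>q_{n}.
\end{array}\right.
\end{equation}
With $A(a,b)=\int_{a}^{b}f(q)\,dq$ we have $A(q_{i-1},q_{i})=m_{i}$.
Clearly $r_{i}>m_{i}/g_{i}$, and~(\ref{eq:adm}) says that
$m_{i}/g_{i}\geq r_{i+1}$. Thus
\begin{equation}
\label{eq:interlace}
r_{1}>\frac{m_{1}}{g_{1}}\geq r_{2}>\frac{m_{2}}{g_{2}}\geq\ldots\geq
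r_{n}>\frac{m_{n}}{g_{n}}>0 .
\end{equation}
Consider the function $b\mapsto A(q_{i-1},b)-b^{\kappa}m_{i}/g_{i}$ for
$b\geq q_{i-1}$.
It vanishes at $q_{i}$.
Its derivative is $\kappa b^{\kappa-1}(r_{j}-m_{i}/g_{i})$ on
$(q_{j-1},q_{j})$ and is negative beyond $q_{n}$.
By~(\ref{eq:interlace}) the function increases strictly up to $q_{i}$ and
does not increase afterwards.
Hence $A(q_{i-1},b)/b^{\kappa}$ has the maximum $m_{i}/g_{i}$, attained at
$b=q_{i}$.
If the list is strictly admissible, it is attained nowhere else.

Let the demand be $f(q)h(p)$.
By~(\ref{eq:viable}), some offer of price $p$ is viable above $q_{i-1}$
exactly when $p\,h(p)^{1-s}\geq c\,(g_{i}/m_{i})^{1-s}$.
The left hand side is continuous and vanishes at zero.
The lowest viable price is therefore the smallest solution of
\begin{equation}
\label{eq:price}
p\,h(p)^{1-s}=c\,(g_{i}/m_{i})^{1-s},
\end{equation}
if there is a solution.
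At this price quality $q_{i}$ breaks even and, in the strict case, no other
quality is viable.
Nothing is viable above $q_{n}$.
Induction on $i$ gives the following.
\begin{claim}
\label{claim:market}
Let $(g_{i},m_{i})$ be admissible with $g_{1}>1$, let $f$ be given
by~(\ref{eq:f}) and let $h$ be a price factor.
Suppose that~(\ref{eq:price}) has a solution for every $i$, and let $p_{i}$
be the smallest one.
Then $(q_{i},p_{i})$ is a complete competitive menu for the demand
$f(q)h(p)$, with volumes $m_{i}h(p_{i})$.
If the list is strictly admissible, there is no other complete competitive
menu.
\end{claim}
By~(\ref{eq:interlace}), the function $f$ is non-increasing when
$\kappa\leq 1$, i.e., when $s\leq 1/2$.

\subsection{Which price lists occur}
Let qualities $1<q_{1}<\ldots<q_{n}$ and positive prices
satisfy~(\ref{eq:law}), where $g_{i}=q_{i}^{\kappa}$.
Put $m_{i}=g_{i}(c/p_{i})^{1/(1-s)}$.
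The list $(g_{i},m_{i})$ is admissible, and Claim~\ref{claim:market}, with
any $h$ equal to $1$ on $[0,p_{n}]$, returns the given qualities and
prices.

If the inequalities are strict, we may instead use a price factor from the
family of~\cite{Lehmann}, $h(p)=1/(1+(\eta p)^{\beta})$, with any given
$\beta>0$.
For small $\eta>0$ the list $(g_{i},m_{i}/h(p_{i}))$ is strictly
admissible.
For this list~(\ref{eq:price}) reads
$p\,h(p)^{1-s}=p_{i}\,h(p_{i})^{1-s}$.
The logarithmic derivative of $p\,h(p)^{1-s}$ is at least
$(1-\beta(\eta p)^{\beta})/p$, which is positive on $(0,p_{n}]$ for small
$\eta$.
The smallest solution is then $p_{i}$.
Together with Claim~\ref{claim:necessary}, this proves our first result.
\begin{law}[Price Law]
Fix $s\in(0,1)$ and $c>0$.
Qualities $1<q_{1}<\ldots<q_{n}$ and positive prices $p_{1},\ldots,p_{n}$
form a competitive menu for some demand if and only if
\[
\left(\frac{q_{i-1}}{q_{i}}\right)^{\frac{s}{1-s}}+
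\left(\frac{p_{i-1}}{p_{i}}\right)^{\frac{1}{1-s}}\leq 1
\quad\mbox{for } 2\leq i\leq n .
\]
In this case they form a complete competitive menu for some decoupled
demand.
If the inequalities are strict, this demand can be chosen to have no other
complete competitive menu.
\end{law}
Every increasing list of prices thus occurs, with qualities that are far
enough apart, and every increasing list of qualities above $1$ occurs, with
prices that are far enough apart.
Only the two together are constrained.
For $s=1/2$, for instance, a class can be twice as expensive as the one
below it exactly when its quality is higher by at least a third.
Moreover, no single price list can refute the assumption that demand is
decoupled.

\section{The worst market}
\label{sec:worst}
We shall compare $\rho_{n}(s)$ with two other quantities, $W_{n}$ and
$R_{n}$, and prove that $W_{n}\leq\rho_{n}(s)\leq R_{n}\leq W_{n}$.

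\subsection{From lists to wasteful markets}
\label{subsec:lower}
For an admissible list of $k$ pairs, let
\begin{equation}
\label{eq:W}
W=\frac{\sum_{i}g_{i}^{1-s}m_{i}^{s}}
{g_{k}^{1-s}\left(\sum_{i}m_{i}\right)^{s}} .
\end{equation}
This is the cost of $k$ separate classes divided by the cost of one class
that serves everybody.
Let $W_{n}$ be the supremum of $W$ over admissible lists of at most $n$
pairs.

Multiplying each $g_{i}$ by $(1+\delta)^{i}$, for a small $\delta>0$, makes
a list strictly admissible and changes $W$ as little as we wish.
Multiplying all the $g_{i}$ by a common factor ensures $g_{1}>1$ and does
not change $W$.
Take such a list, its function $f$, and any price factor $h$.
The function $p\,h(p)^{1-s}$ is continuous, vanishes at zero and is
positive for small $p>0$.
So~(\ref{eq:price}) has solutions for all small $c$, and the smallest ones
tend to zero with $c$.
By Claim~\ref{claim:market} there is a unique complete competitive menu,
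and its volumes tend to the $m_{i}$.
Compare it with the plan that has a single group, of quality $q_{k}$.
\begin{claim}
\label{claim:lower}
For every $w<W_{n}$ there is a function $f$ of bounded support,
non-increasing if $s\leq 1/2$, with the following property.
For every price factor $h$ and all sufficiently small $c$, the demand
$f(q)h(p)$ has exactly one complete competitive menu.
This menu has at most $n$ classes and its waste exceeds $w$.
In particular $W_{n}\leq\rho_{n}(s)$.
\end{claim}

\subsection{What a group can be charged}
\label{subsec:upper}
The groups of a plan need not respect the boundaries of the competitive
classes, so we must bound the payment of an arbitrary group.
The bound is expressed by a recursion. Let
\[
\phi(t)=t^{s}-t\qquad(0<t\leq 1).
\]
\begin{definition}
A chain is a sequence $1\geq t_{1}>\ldots>t_{k}>0$.
Its value is the number $F_{k}$ defined by
\begin{equation}
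\label{eq:rec}
F_{1}=\phi(t_{1}),\qquad
F_{i}=\phi(t_{i})+\left(1-\frac{t_{i}}{t_{i-1}}\right)F_{i-1}.
\end{equation}
The supremum of the values of chains of at most $n$ terms is $V_{n}$, and
$V=\sup_{n}V_{n}$.
\end{definition}
Clearly $0<V_{n}\leq n$. Put $R_{n}=s^{-s}\,(V_{n}/(1-s))^{1-s}$.
We shall use the inequality of the arithmetic and geometric means in the
form
\begin{equation}
\label{eq:amgm}
x+y\geq\left(\frac{x}{s}\right)^{s}\left(\frac{y}{1-s}\right)^{1-s},
\quad\mbox{with equality if }\frac{x}{s}=\frac{y}{1-s}.
\end{equation}

Take a competitive menu with at most $n$ classes and a group of size $M>0$
whose members request at most $b$.
We show that the group pays at most $R_{n}\,c\,(bM)^{s}$.
Lowering $b$ only strengthens this statement.
We may therefore assume that $q_{k-1}<b\leq q_{k}$ for some class $k$, and
that $m=D(q_{k-1},b,p_{k})$ is positive; if $m=0$, replace $b$ by
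$q_{k-1}$.

Discard the classes above $k$.
Replace the pair $(g_{k},m_{k})$ by $(b^{\kappa},m)$ and the price $p_{k}$
by $c\,(b^{\kappa}/m)^{1-s}$, keeping the old names.
By~(\ref{eq:part}) the price has not gone down, and by~(\ref{eq:merge}) the
list is still admissible.
So~(\ref{eq:even}) and~(\ref{eq:law}) hold for the new list.
The group has a mass of at most $m_{i}$ in class $i$. For every $\mu>0$ it
therefore pays at most
\begin{equation}
\label{eq:mu}
\mu M+\sum_{i\,:\,p_{i}\geq\mu}m_{i}\,(p_{i}-\mu).
\end{equation}
Put $t_{i}=(\mu/p_{i})^{1/(1-s)}$.
Then $m_{i}=g_{i}t_{i}(c/\mu)^{1/(1-s)}$ and $p_{i}=\mu\,t_{i}^{s-1}$, so
that
\[
m_{i}\,(p_{i}-\mu)=c^{\frac{1}{1-s}}\,\mu^{-\kappa}\,g_{i}\,\phi(t_{i}).
\]
Prices increase, so the sum in~(\ref{eq:mu}), unless it is empty, runs over
a final segment $j,\ldots,k$, and $t_{j},\ldots,t_{k}$ is a chain.
Inequality~(\ref{eq:law}) says that
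$g_{i-1}\leq(1-t_{i}/t_{i-1})\,g_{i}$.
By induction along~(\ref{eq:rec}), $\sum_{i=j}^{k}g_{i}\phi(t_{i})$ is at
most $g_{k}$ times the value of this chain.
The group thus pays at most
\[
\mu M+c^{\frac{1}{1-s}}\,\mu^{-\kappa}\,b^{\kappa}\,V_{n}.
\]
Choose $\mu$ so that these two terms give equality in~(\ref{eq:amgm}).
Their sum is then $R_{n}\,c\,(bM)^{s}$, as announced.
It remains to add this bound over the groups of a plan.
\begin{claim}
\label{claim:upper}
Under a competitive menu with at most $n$ classes, no group pays more than
$R_{n}$ times the cost of serving it alone.
In particular $\rho_{n}(s)\leq R_{n}$.
\end{claim}

\subsection{The two bounds meet}
\label{subsec:meet}
Take a chain of $k\leq n$ terms, of value $F$, and define
\[
g_{k}=1,\qquad g_{i-1}=\left(1-\frac{t_{i}}{t_{i-1}}\right)g_{i},\qquad
m_{i}=g_{i}\,t_{i}.
\]
This list satisfies~(\ref{eq:adm}) with equality, and
$F=\sum g_{i}\phi(t_{i})$ by~(\ref{eq:rec}).
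With $M=\sum m_{i}$, inequality~(\ref{eq:amgm}) gives
\[
\sum_{i}g_{i}^{1-s}m_{i}^{s}=\sum_{i}g_{i}t_{i}^{s}=M+F\geq
M^{s}\,s^{-s}\left(\frac{F}{1-s}\right)^{1-s}.
\]
Hence $R_{n}\leq W_{n}$, and the three quantities coincide.
\begin{claim}
\label{claim:exact}
For every $s\in(0,1)$ and $n\geq 1$,
\[
\rho_{n}(s)=W_{n}=s^{-s}\left(\frac{V_{n}}{1-s}\right)^{1-s}
\quad\mbox{and}\quad
\rho(s)=s^{-s}\left(\frac{V}{1-s}\right)^{1-s}.
\]
\end{claim}
Since $W_{1}=1$, a competitive menu with a single class wastes nothing.
At the other extreme, the worst waste is already revealed by comparing the
competitive classes with one universal class.

\subsection{Long chains}
\label{subsec:barrier}
All our upper bounds on $V$ come from one device.
Let $0<\theta\leq 1$, and call $U$ a {\em barrier} on $(0,\theta]$ if
\begin{equation}
\label{eq:barrier}
U(u)\geq\phi(u)\quad\mbox{and}\quad U(vu)-(1-v)\,U(u)\geq\phi(vu)
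\end{equation}
whenever $0<u\leq\theta$ and $0<v<1$.
By induction along~(\ref{eq:rec}), every chain in $(0,\theta]$ then
satisfies $F_{k}\leq U(t_{k})$.

The function $U(t)=\theta^{s}+(\theta^{s}-t^{s})/s$ is a barrier.
Indeed $U(u)\geq\theta^{s}\geq u^{s}$, and
\[
U(vu)-(1-v)U(u)=(vu)^{s}\,\frac{v^{-s}-1}{s}+v\,U(u)\geq
(vu)^{s}\left(\ln\frac{1}{v}+v\right)\geq(vu)^{s}.
\]
Chains in $(0,\theta]$ therefore have value at most $2\theta^{s}/s$, and
$V\leq 2/s$.

If a chain is cut after its term $j$, its value is the value of the second
piece plus $F_{j}\prod_{i>j}(1-t_{i}/t_{i-1})$.
Let $\theta=e^{-n/2}$.
Consider first a chain of more than $n$ terms, all larger than $\theta$,
and cut it before its last $n$ terms.
The product has $n$ factors.
They are bounded by the numbers $\ln(t_{i-1}/t_{i})$, whose sum is at most
$n/2$, so the product is at most $2^{-n}$.
Every chain above $\theta$ thus has value at most $V_{n}+2^{-n}\cdot 2/s$.
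An arbitrary chain may be cut where it passes $\theta$, and the second
piece adds at most $2\theta^{s}/s$.
\begin{claim}
\label{claim:rate}
$V\leq 2/s$, and $V_{n}\leq V\leq V_{n}+(4/s)\,e^{-sn/2}$ for every $n$.
\end{claim}

\section{The square-root case}
\label{sec:half}
\subsection{The exact value}
Let $s=1/2$ and $U(t)=(1-t)/2$.
Both conditions in~(\ref{eq:barrier}) reduce to squares:
\begin{align*}
& U(u)-\phi(u)=\tfrac{1}{2}\,(1-\sqrt{u})^{2},\\
& U(vu)-(1-v)\,U(u)-\phi(vu)=\tfrac{1}{2}\,(\sqrt{u}-\sqrt{v})^{2}.
\end{align*}
So $U$ is a barrier on $(0,1]$ and $V\leq 1/2$.

The second square vanishes when $v=u$, and this tells us which chain to
try. Take $t_{1}<1$ and $t_{i}=t_{i-1}^{2}$.
Then
\[
U(t_{i})-F_{i}=(1-t_{i-1})\,\bigl(U(t_{i-1})-F_{i-1}\bigr),
\]
and therefore
\[
F_{k}\geq\frac{1-t_{k}}{2}-\frac{(1-\sqrt{t_{1}})^{2}}{2}.
\]
Letting first $k$ tend to infinity and then $t_{1}$ tend to $1$ shows that
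$V=1/2$. Claim~\ref{claim:exact} now gives the value of $\rho$.
\begin{claim}
\label{claim:half}
$\rho(1/2)=\sqrt{2}$.
\end{claim}
In the lists obtained from these chains, $p_{i}$ is proportional to
$t_{i}^{-1/2}$.
The ratio of neighboring prices is thus far from constant: it is squared
from each class to the next.

\subsection{A small example}
\label{subsec:example}
Some waste is already present with the power functions of~\cite{Lehmann}.
For $s=1/2$, $f(q)=q^{-2}$ and $h=1$, the classes are $q_{i}=2^{i}$, with
$m_{i}=2^{-i}$.
Two neighboring classes cost $2c$ when they are separate and
$\sqrt{3}\,c$ when they are merged, a ratio of about $1.15$.

A step function comes much closer to $\sqrt{2}$.
Let $s=1/2$, $c=1$ and $h=1$, and let $f$ be as in the following table,
whose last two columns are rounded.
\begin{center}
\begin{tabular}{cccccc}
requests & $f$ & $q_{i}=g_{i}$ & $m_{i}$ & price & cost\\ \hline
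$(1,3]$ & $9$ & $3$ & $18$ & $0.41$ & $7.35$\\
$(3,6]$ & $6$ & $6$ & $18$ & $0.58$ & $10.39$\\
$(6,9]$ & $3$ & $9$ & $9$ & $1.00$ & $9.00$\\
$(9,10]$ & $1$ & $10$ & $1$ & $3.16$ & $3.16$
\end{tabular}
\end{center}
The list $(g_{i},m_{i})$ satisfies~(\ref{eq:adm}) with equality and $f$ is
the function~(\ref{eq:f}), so these four classes form a complete
competitive menu.
They cost more than $29.9$, whereas one class of quality $10$ costs
$\sqrt{460}<21.5$.
The waste exceeds $1.39$.
The perturbation of Section~\ref{subsec:lower} removes the ties.

\section{Other economies of scale}
\label{sec:other}
\subsection{Explicit bounds}
Fix an admissible list of $k$ pairs and let $M=\sum m_{i}$.
Equation~(\ref{eq:W}) may be written as
\[
W=\sum_{i}\frac{m_{i}}{M}\left(\frac{g_{i}\,M}{g_{k}\,m_{i}}\right)^{1-s}.
\]
So $W^{1/(1-s)}$ is a power mean of order $1-s$, and it does not increase
with $s$.
Admissibility does not involve $s$, hence $\rho(s)^{1/(1-s)}$ does not
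increase either.
By Claim~\ref{claim:half} it is at most $2$ for $s\geq 1/2$.

For $s\leq 1/2$ we have $\kappa\leq 1$, and so
$(1-t^{\kappa})/\kappa\geq 1-t$ on $(0,1]$.
We check that $U(t)=(1-s)(1-t^{\kappa})/\kappa$ is a barrier on $(0,1]$.
First, $U(u)\geq(1-s)(1-u)\geq\phi(u)$.
Next, put $y=u^{\kappa}$ and note that $(1-s)/\kappa=1/\kappa-(1-s)$. Then
\begin{align*}
U(vu)-(1-v)U(u)
&=\frac{1-s}{\kappa}\,\bigl(v\,(1-y)+y\,(1-v^{\kappa})\bigr)\\
&\geq\frac{1-s}{\kappa}\,v\,(1-y)+(1-s)\,y\,(1-v)\\
&=v\,\frac{1-y}{\kappa}-(1-s)\,v+(1-s)\,y\\
&\geq s\,v+(1-s)\,y-vu\\
&\geq v^{s}y^{1-s}-vu=\phi(vu).
\end{align*}
Hence $V\leq(1-s)/\kappa$, which we insert in Claim~\ref{claim:exact}.
\begin{claim}
\label{claim:explicit}
$\rho(s)\leq 2^{1-s}$ for $s\geq 1/2$, and $\rho(s)\leq(1-s)^{1-s}/s$ for
$s\leq 1/2$.
\end{claim}
Both bounds are smaller than $1/s$; for the first one, use
$\ln(1/s)\geq 1-s$.
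The exponents regarded in~\cite{Lehmann} as plausible for the Internet lie
between $1/2$ and $3/4$.
Evaluating~(\ref{eq:W}) on the list $(g_{i},m_{i})$ of
Section~\ref{subsec:example} gives lower bounds close to the upper ones:
\[
1.21<\rho(2/3)<1.26,\qquad 1.14<\rho(3/4)<1.19 .
\]

\subsection{Very strong economies of scale}
In this section $s$ tends to zero.
Put $L=\ln(1/s)$ and $K=2\ln L$.
For $0<z\leq 1$, let $\chi(z)$ be $\ln((1-z)/z)$ truncated to the interval
$[-K,K]$, with $\chi(1)=-K$.
The function $\chi$ is non-increasing, and $\chi(1-z)=-\chi(z)$ for
$0<z<1$.
For every $\Lambda>K$ this symmetry gives
\begin{equation}
\label{eq:sym}
\frac{1}{\Lambda}\leq\int_{0}^{1}\frac{dw}{\Lambda+\chi(w)}=
\int_{0}^{1}\frac{\Lambda\,dw}{\Lambda^{2}-\chi(w)^{2}}\leq
\frac{\Lambda}{\Lambda^{2}-K^{2}} .
\end{equation}

\paragraph{A chain of large value.}
Write $z_{i}=t_{i}^{s}$ and define a chain by
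\[
t_{1}=1,\qquad t_{i+1}=v_{i}\,t_{i},\qquad v_{i}=s\,e^{-\chi(z_{i})}.
\]
For small $s$ we have $v_{i}\leq sL^{2}\leq 1/2$, so
$\sum_{i\geq 2}t_{i}\leq 1$.
Stop at the first $k$ with $z_{k}\leq L^{-2}$.
For $i<k$ we have $(1-z_{i})/z_{i}\leq e^{K}$, hence
$e^{\chi(z_{i})}\geq(1-z_{i})/z_{i}$ and
\begin{equation}
\label{eq:v}
v_{i}\,(1-z_{i})\leq s\,z_{i}.
\end{equation}
Moreover $z_{i+1}=z_{i}e^{-\delta_{i}}$, where
$\delta_{i}=s\,(L+\chi(z_{i}))\geq s\,(L-K)$, and so
\begin{equation}
\label{eq:step}
\delta_{i}\,z_{i+1}\leq z_{i}-z_{i+1}\leq\delta_{i}\,z_{i}.
\end{equation}
Since $F_{1}=0$, the first inequality of~(\ref{eq:step}) gives
\[
F_{i}\leq z_{2}+\ldots+z_{i}\leq\frac{1-z_{i}}{s\,(L-K)} .
\]
With~(\ref{eq:v}) we get $v_{i}F_{i}\leq z_{i}/(L-K)$ for $i<k$.
Let $Z=z_{1}+\ldots+z_{k-1}$.
Adding the identities $F_{i+1}-F_{i}=z_{i+1}-t_{i+1}-v_{i}F_{i}$ for $i<k$
yields
\[
F_{k}\geq\left(1-\frac{1}{L-K}\right)Z-2 .
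\]
The second inequality of~(\ref{eq:step}), the monotonicity of $\chi$
and~(\ref{eq:sym}) give
\[
s\,Z\geq\sum_{i<k}\frac{z_{i}-z_{i+1}}{L+\chi(z_{i})}\geq
\int_{z_{k}}^{1}\frac{dw}{L+\chi(w)}\geq\frac{1}{L}-\frac{L^{-2}}{L-K}.
\]
It follows that $sV\geq 1/L-(1+o(1))/L^{2}$, i.e.,
\begin{equation}
\label{eq:asymlow}
\frac{1}{sV}\leq L+1+o(1).
\end{equation}

\paragraph{A matching barrier.}
We need an elementary estimate: when $y$ tends to infinity,
\begin{equation}
\label{eq:elem}
v\,y+(1-v)\ln\frac{1}{v}\geq 1+\ln y-o(1),
\quad\mbox{uniformly in } 0<v<1 .
\end{equation}
If $v\geq y^{-1/2}$, the first term alone is at least $\sqrt{y}$.
Otherwise $v\ln(1/v)=o(1)$, and the estimate follows from
$vy\geq 1+\ln(vy)$.

Fix $\varepsilon\in(0,1)$, let $\Lambda=L+1-\varepsilon$, and define
\[
U(t)=Y(t^{s}),\qquad
Y(z)=\frac{1}{s}\left(L^{-3}+\int_{z}^{1}\frac{dw}{\Lambda+\chi(w)}\right).
\]
We show that $U$ is a barrier on $(0,1]$ for small $s$.
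The first condition holds because $U\geq 1/(sL^{3})\geq 1$.
For the second, put
\[
z=(vu)^{s},\qquad z'=u^{s},\qquad P=\frac{z}{\Lambda+\chi(z)},\qquad
y=\frac{Y(z)}{P}.
\]
All error terms below are uniform in $u$ and $v$.
We have $z'-z=z\,(v^{-s}-1)\geq s\,z\ln(1/v)$.
Since $\chi$ is non-increasing, it follows that
\[
Y(z)-Y(z')\geq P\,\ln\frac{1}{v}.
\]
Next, $e^{\chi(z)}\leq\max(L^{-2},(1-z)/z)\leq(L^{-2}+1-z)/z$, so that
\[
y\geq\frac{\Lambda-K}{s\,z}\left(L^{-3}+\frac{1-z}{\Lambda+K}\right)\geq
(1-o(1))\,\frac{L^{-2}+1-z}{s\,z}\geq(1-o(1))\,e^{L+\chi(z)}.
\]
In particular $y\geq(1-o(1))\,e^{L-K}$ tends to infinity,
and~(\ref{eq:elem}) applies:
\begin{align*}
U(vu)-(1-v)U(u)&=v\,Y(z)+(1-v)\bigl(Y(z)-Y(z')\bigr)\\
&\geq P\,\bigl(v\,y+(1-v)\ln(1/v)\bigr)\\
&\geq P\,\bigl(L+1+\chi(z)-o(1)\bigr).
\end{align*}
For small $s$ this is at least $P\,(\Lambda+\chi(z))=z\geq\phi(vu)$, as
required.
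By~(\ref{eq:sym}),
\[
sV\leq L^{-3}+\frac{\Lambda}{\Lambda^{2}-K^{2}}=
\frac{1}{\Lambda}+O\!\left(\frac{K^{2}}{L^{3}}\right),
\]
and so $1/(sV)\geq L+1-\varepsilon-o(1)$.

As $\varepsilon$ is arbitrary, this and~(\ref{eq:asymlow}) show that
$1/(sV)=L+1+o(1)$.
Finally, $1\leq V\leq 2/s$ for small $s$, so Claim~\ref{claim:exact} gives
\[
\rho(s)/V=s^{-s}\,(1-s)^{-(1-s)}\,V^{-s}=1+O(sL).
\]
Since $sL^{2}$ tends to zero, we may replace $V$ by $\rho(s)$.
\begin{claim}
\label{claim:asym}
When $s$ tends to zero,
$\displaystyle\frac{1}{s\,\rho(s)}=\ln\frac{1}{s}+1+o(1)$.
\end{claim}

\subsection{The whole picture}
Claims~\ref{claim:lower} to~\ref{claim:asym} may be collected in one
statement.
\begin{law}[Waste Law]
Let quality be one-dimensional and let $m$ services of quality $b$ cost
$c\,(bm)^{s}$, with $0<s<1$.
Let $\rho(s)=s^{-s}(V/(1-s))^{1-s}$, where $V$ is the supremum of the
values of the recursion~(\ref{eq:rec}).
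\begin{itemize}
\item For every $c$ and every demand that does not increase with price, a
competitive menu costs at most $\rho(s)$ times as much as any plan that
serves the same customers.
\item For every $\varepsilon>0$ there is a function $f$ of bounded support
such that, for every price factor $h$ and all sufficiently small $c$, the
demand $f(q)h(p)$ has exactly one complete competitive menu, and the waste
of this menu exceeds $\rho(s)-\varepsilon$.
\item We have $\rho(1/2)=\sqrt{2}$, $\rho(s)<1/s$ for every $s$, and
\[
\rho(s)=\frac{1}{s\,\bigl(\ln(1/s)+1+o(1)\bigr)}
\quad\mbox{when $s$ tends to zero.}
\]
\end{itemize}
\end{law}
The first item also covers markets with infinitely many classes.
A plan for all the served customers restricts to a plan for the first $n$
classes that costs no more, and one lets $n$ grow.

By the Second Law of~\cite{Lehmann}, a market with decoupled demand does
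not change its regime when equipment gets cheaper.
The Waste Law measures what this stability may cost.
A market may stay divided however low $c$ falls, although a universal class
would serve the same customers at a cost smaller by a factor of almost
$\rho(s)$.

\section{Further work and conclusions}
\label{sec:conclusion}
We have a closed form for $\rho(s)$ only at $s=1/2$.
For other exponents Claims~\ref{claim:exact} and~\ref{claim:rate} determine
it to any precision, but we do not know whether the recursion can be solved
explicitly.
Waste, as defined here, concerns only the customers who are served.
It does not count the loss of those who stay away because prices are high.

The main conclusion is that a single threat, that of an entrant who merges
two neighboring classes, accounts for everything that holds of competitive
price lists in all markets.
For $s\geq 1/2$ this threat keeps the cost within a factor $\sqrt{2}$ of
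the least possible.
When the economies of scale are very strong it saves only a logarithmic
factor over the general bound.

The proofs use the order on qualities, the power form of the cost and the
absence of economies of scale across classes.
It would be interesting to know how much of the waste remains when classes
may share part of their equipment.

\end{document}
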